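# A covariance proof of the formula and bounds for the stratified uniform projection criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main results of Liu and Wang (2026) on the criterion $\Phi_{\rm SD}$, the mean squared stratified $L_2$-discrepancy of the two-column projections of a design. Those results are a distance formula and two-sided bounds for U-type $(n,m,s^p)$ designs with $m\ge2$ and nonnegative weights. We show directly from the definition that the squared discrepancy of two balanced columns is a covariance, taken over a random pair of runs. The distance formula is then the rule for the variance of a sum, and each bound says that a sum of squares is nonnegative. No reproducing kernel is needed. The argument also reduces the upper bound to a variance independent of $n$ and $m$, and identifies every U-type design attaining it.

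**Keywords:** Covariance, Space-filling design, Stratified $L_2$-discrepancy, Uniform projection criterion, U-type design

## 1 Introduction

Computer experiments call for designs whose runs cover the input region evenly, and discrepancies are a standard measure of such coverage (Hickernell 1998). When only a few inputs are active, coverage matters most in low-dimensional projections.

For this reason, Sun et al. (2019) proposed averaging the squared centered $L_2$-discrepancy over pairs of columns. They expressed the average through the $L_1$-distances between runs and deduced the optimality of equidistant designs. Wang et al. (2022) obtained further bounds from distances, Sun and Tang (2023) decomposed the criterion into a sum of squares, and Liu et al. (2023) treated other $L_2$-type discrepancies. For factorial designs, Xu (2003) had earlier related properties of columns to moments of the number of coincidences between runs.

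More recently, Tian and Xu (2025) defined the stratified $L_2$-discrepancy, which measures uniformity on a family of nested grids. Liu and Wang (2026) studied its two-column average $\Phi_{\rm SD}$ in a reproducing kernel framework. Their Theorem 1 writes $\Phi_{\rm SD}$, for a U-type design, in terms of squared hierarchical distances between runs. Their Theorem 2 gives lower and upper bounds, with a necessary and sufficient condition for attaining the first and a sufficient condition for attaining the second.

In this paper, we prove both theorems in full from one observation. Draw two runs of a U-type design independently, and let $X_k$ measure their agreement in column $k$. Then the squared discrepancy of columns $k$ and $h$ is $\operatorname{Cov}(X_k,X_h)$. This takes two lines to verify, and it simplifies the theory in three places. First, the kernel representation and its integrals are not needed. Second, the distance formula is the expansion of $\operatorname{Var}(X_1+\cdots+X_m)$, so all constants come from the mean and variance of one variable. Third, the upper bound and its attainment reduce to a fact about a single pair of columns: their covariance is at most their common variance.

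The ingredients are classical. Measuring dependence through pairwise distances or similarities is the idea behind distance covariance (Székely et al. 2007) and the Hilbert–Schmidt independence criterion (Gretton et al. 2005). Writing a chi-square distance through squared cell frequencies is standard; see Chang et al. (2026) for a recent use with nested partitions. For balanced columns, our covariance identity is equivalent to the two-dimensional case of Theorem 1 of Tian and Xu (2025), which we do not assume. The lower bound uses the usual fixed-sum argument, as in Xu (2003) and Sun et al. (2019), and we claim no novelty for that step. Liu and Wang place their proofs in a separate supplement that was not available to us, so our comparison is with the development and formulas in their main text.

Section 2 fixes notation. Section 3 states the covariance identity and the two theorems. Section 4 treats mixed levels, and Section 5 closes with a discussion. Complete proofs follow in the Supplementary Materials at the end of the paper.

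## 2 Preliminaries

### 2.1 Notation

Throughout, $s\ge2$, $p\ge1$ and $m\ge2$ are integers, and $\omega(0),\ldots,\omega(p)$ are nonnegative weights. A *U-type* $(n,m,s^p)$ design is an $n\times m$ matrix $D=(x_{ak})$ in which every column contains each of $0,\ldots,s^p-1$ exactly $n/s^p$ times. In particular, $n\ge2$. The rows, or runs, are placed in $[0,1)^m$ by setting $z_{ak}=(2x_{ak}+1)/(2s^p)$.

We keep the constants of Liu and Wang (2026):

$$
A_0=\sum_{i=0}^p\frac{\omega(i)}{s^i},\qquad
A_1=\sum_{i=0}^p\frac{\omega(i)}{s^{2i}},\qquad
B=\sum_{i=0}^p\frac{\omega(i)^2}{s^{3i}},\qquad
C=\sum_{0\le i<j\le p}\frac{\omega(i)\omega(j)}{s^{i+2j}},
$$

and $A_0^{(\ell)}=\sum_{i=0}^{\ell}\omega(i)/s^i$. We also put

$$
\mu=A_0-A_1,\qquad \sigma^2=B+2C-A_1^2. \tag{1}
$$

### 2.2 Grids and the stratified $L_2$-discrepancy

For $0\le i\le p$, the intervals of *resolution* $i$ are $[r/s^i,(r+1)/s^i)$, $r=0,\ldots,s^i-1$. Put $\delta_i(x,y)=1$ if $x$ and $y$ share such an interval, and $\delta_i(x,y)=0$ otherwise. Each column thus partitions the runs at resolution $i$, according to the interval containing $z_{ak}$.

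Products of intervals of resolutions $i$ and $j$ form an $s^i\times s^j$ grid on $[0,1)^2$. Let $R_{ij}(\boldsymbol x)$ be the cell containing $\boldsymbol x$, and let $D_{kh}$ be the projection of $D$ onto columns $k$ and $h$. Its squared stratified $L_2$-discrepancy (Tian and Xu 2025) is defined by

$$
{\rm SD}^2(D_{kh})=\sum_{i,j=0}^p\omega(i)\omega(j)\int_{[0,1)^2}
\left(\frac1{s^{i+j}}-\frac{\#\{a:(z_{ak},z_{ah})\in R_{ij}(\boldsymbol x)\}}{n}\right)^2{\rm d}\boldsymbol x. \tag{2}
$$

## 3 The uniform projection criterion as an average covariance

The criterion of Liu and Wang (2026) is

$$
\Phi_{\rm SD}(D)=\frac{2}{m(m-1)}\sum_{k<h}{\rm SD}^2(D_{kh}).
$$

Their weighted hierarchical distance between runs, and its sum of squares, are

$$
d_{ab}=\sum_{k=1}^m\sum_{i=0}^p\frac{\omega(i)}{s^i}\{1-\delta_i(z_{ak},z_{bk})\},
\qquad G_D=\sum_{a,b=1}^n d_{ab}^2.
$$

We connect these quantities by sampling from the fixed design $D$.

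**Definition 1.** Let $\alpha$ and $\beta$ be independent and uniform on $\{1,\ldots,n\}$. The *agreement* in column $k$ is the random variable

$$
X_k=\sum_{i=0}^p\frac{\omega(i)}{s^i}I_{ik},\qquad\text{where } I_{ik}=\delta_i(z_{\alpha k},z_{\beta k}).
$$

Thus $d_{\alpha\beta}=\sum_{k=1}^m(A_0-X_k)$.

**Proposition 1.** *Let $D$ be a U-type $(n,m,s^p)$ design. Every $X_k$ has mean $A_1$ and variance $\sigma^2$, and*

$$
{\rm SD}^2(D_{kh})=\operatorname{Cov}(X_k,X_h)\qquad(k\ne h). \tag{3}
$$

Adding the entries of the covariance matrix gives Theorem 1 of Liu and Wang (2026).

**Theorem 1.** *For a U-type $(n,m,s^p)$ design $D$,*

$$
\Phi_{\rm SD}(D)=\frac{G_D}{n^2m(m-1)}+C_{\rm SD}(m,s,p),
$$

*where*

$$
C_{\rm SD}(m,s,p)=-\frac{m\mu^2+\sigma^2}{m-1}
=-\frac{m}{m-1}A_0^2+\frac{2m}{m-1}A_0A_1-A_1^2-\frac{B+2C}{m-1}.
$$

**Example 1.** Take $s=3$, $p=2$ and $\omega\equiv1$. The contribution $A_0-X_k$ of one column to the distance equals $4/9$, $1/9$ or $0$, with probabilities $2/3$, $2/9$ and $1/9$. Its mean is $\mu=26/81$ and its variance is $\sigma^2=206/6561$. Hence $C_{\rm SD}=-(676m+206)/\{6561(m-1)\}$.

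The next statement is Theorem 2 of Liu and Wang (2026), with two additions: the short forms of the bounds on $\Phi_{\rm SD}$, and the exact equality condition in (ii).

**Theorem 2.** *For a U-type $(n,m,s^p)$ design $D$, we have $G_D^{\rm LB}\le G_D\le G_D^{\rm UB}$ and $\Phi_{\rm SD}^{\rm LB}\le\Phi_{\rm SD}(D)\le\Phi_{\rm SD}^{\rm UB}$, where*

$$
G_D^{\rm LB}=\frac{n^3m^2}{n-1}(A_0-A_1)^2,\qquad
G_D^{\rm UB}=n^2m^2\sum_{\ell=0}^{p-1}\frac{s-1}{s^{\ell+1}}\bigl(A_0-A_0^{(\ell)}\bigr)^2,
$$

$$
\Phi_{\rm SD}^{\rm LB}=\frac1{m-1}\left(\frac{m\mu^2}{n-1}-\sigma^2\right)
=\frac{mA_0^2-2mA_0A_1+(n+m-1)A_1^2}{(n-1)(m-1)}-\frac{B+2C}{m-1}, \tag{4}
$$

$$
\Phi_{\rm SD}^{\rm UB}=\sigma^2
=\frac{m}{m-1}\left\{\frac{A_0^2}{s^p}+\sum_{\ell=0}^{p-1}\frac{s-1}{s^{\ell+1}}\bigl(A_0^{(\ell)}\bigr)^2\right\}-\frac{B+2C}{m-1}-A_1^2. \tag{5}
$$

*(i) The lower bounds are attained exactly when $d_{ab}=\bar d:=nm(A_0-A_1)/(n-1)$ for all $a\ne b$.*

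*(ii) The upper bounds are attained exactly when, at each resolution $i$ with $\omega(i)>0$, all columns induce the same partition of the runs. In particular, they are attained when all columns are identical.*

**Example 2.** Let $n=9$ in Example 1. The lower bound (4) is $470/45927\approx0.010234$ for $m=8$ and $44/6561\approx0.006706$ for $m=4$. The upper bound is $206/6561\approx0.031398$ for every $m$. These values agree with Table 1 of Liu and Wang (2026), and (5) explains why both rows of that table have the same value of $\Phi_{\rm SD}^{\rm UB}$.

## 4 Further results

Liu and Wang (2026) suggest extending their theory to mixed-level designs. Identity (3) adapts at once, because its proof does not require the two columns to have the same levels.

Let column $k$ have $s_k^{p_k}$ levels, with $s_k\ge2$ and $p_k\ge1$, and nonnegative weights $\omega_k(0),\ldots,\omega_k(p_k)$. In (2), use the $s_k^i\times s_h^j$ grids with weights $\omega_k(i)\omega_h(j)$, for $i\le p_k$ and $j\le p_h$. Define $z_{ak}$, $X_k$, $\mu_k$, $\sigma_k\ge0$ and the $k$th summand of $d_{ab}$ using the parameters of column $k$.

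**Corollary 1.** *If all columns of such a design $D$ are balanced, then*

$$
m(m-1)\Phi_{\rm SD}(D)=\frac{G_D}{n^2}-\Bigl(\sum_k\mu_k\Bigr)^2-\sum_k\sigma_k^2
$$

*and*

$$
\frac{(\sum_k\mu_k)^2}{n-1}-\sum_k\sigma_k^2\ \le\ m(m-1)\Phi_{\rm SD}(D)\ \le\ \sum_{k\ne h}\sigma_k\sigma_h.
$$

*Equality holds on the left exactly when the distances $d_{ab}$, $a\ne b$, are all equal.*

We do not assert that these bounds are attainable for every choice of levels.

## 5 Discussion

For U-type designs, $\Phi_{\rm SD}$ is the average off-diagonal entry of a covariance matrix with fixed diagonal. Minimizing it therefore amounts to minimizing the variance of the distance between two random runs. The weights enter the bounds only through $\mu$ and $\sigma^2$.

The argument does not decide when an equidistant design exists. It does give a necessary condition: since $\Phi_{\rm SD}\ge0$, the bound (4) can be attained only if $m\mu^2\ge(n-1)\sigma^2$. Projections onto three columns involve mixed third moments of the $X_k$ and are not treated here.

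## Supplementary Materials: proofs

**Proof of Proposition 1.** The intervals are nested, and each interval of resolution $i$ holds $n/s^i$ entries of a balanced column. Hence

$$
1=I_{0k}\ge I_{1k}\ge\cdots\ge I_{pk},\qquad \mathbb E I_{ik}=s^{-i}. \tag{6}
$$

It follows that $\mathbb EX_k=A_1$. Since $I_{ik}I_{jk}=I_{jk}$ for $i\le j$, it also follows that $\mathbb EX_k^2=B+2C$. Thus $\operatorname{Var}(X_k)=\sigma^2$.

Fix $i$ and $j$, and let $q_1,\ldots,q_N$ be the proportions of runs of $D_{kh}$ in the $N=s^{i+j}$ cells of the grid. Runs $\alpha$ and $\beta$ share a cell with probability $\sum_cq_c^2=\mathbb E(I_{ik}I_{jh})$, while $1/N=\mathbb EI_{ik}\,\mathbb EI_{jh}$. The integrand in (2) is constant on each cell, so the integral equals

$$
\frac1N\sum_{c=1}^N\Bigl(q_c-\frac1N\Bigr)^2
=\frac1N\Bigl(\sum_{c=1}^Nq_c^2-\frac1N\Bigr)
=\operatorname{Cov}\Bigl(\frac{I_{ik}}{s^i},\frac{I_{jh}}{s^j}\Bigr).
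$$

Multiplying by $\omega(i)\omega(j)$ and summing gives (3). $\square$

**Proof of Theorem 1.** The variable $d_{\alpha\beta}=\sum_k(A_0-X_k)$ has mean $m\mu$ and second moment $G_D/n^2$. By Proposition 1,

$$
\frac{G_D}{n^2}-m^2\mu^2=\operatorname{Var}\Bigl(\sum_kX_k\Bigr)=m\sigma^2+m(m-1)\Phi_{\rm SD}(D). \tag{7}
$$

Solve for $\Phi_{\rm SD}(D)$. Substituting (1) gives the second form of $C_{\rm SD}$. $\square$

**Proof of Theorem 2.** By (7), a bound on either $G_D$ or $\Phi_{\rm SD}(D)$ gives a bound on the other, with the same equality cases.

*Lower bounds.* The distances sum to $n^2m\mu$, and $d_{aa}=0$. So the $n(n-1)$ distances with $a\ne b$ have mean $\bar d$, and

$$
0\le\sum_{a\ne b}(d_{ab}-\bar d)^2=G_D-n(n-1)\bar d^{\,2}=G_D-G_D^{\rm LB}.
$$

This proves the bound and (i). Inserting $G_D^{\rm LB}$ in (7) gives the first form of (4), and (1) gives the second.

*Upper bounds.* By Proposition 1,

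$$
{\rm SD}^2(D_{kh})=\sigma^2-\tfrac12\mathbb E(X_k-X_h)^2.
$$

Hence $\Phi_{\rm SD}(D)\le\sigma^2$. By (7), this is equivalent to

$$
G_D\le n^2m^2(\mu^2+\sigma^2)=n^2m^2\,\mathbb E(A_0-X_1)^2. \tag{8}
$$

Equality holds exactly when $X_1=\cdots=X_m$ for every pair of runs. For a fixed pair, (6) shows that the nonzero terms of $X_k-X_h=\sum_i\omega(i)s^{-i}(I_{ik}-I_{ih})$ have a common sign. So $X_k=X_h$ exactly when $I_{ik}=I_{ih}$ for all $i$ with $\omega(i)>0$. This proves (ii).

It remains to match the displayed forms of the upper bounds. Let $L$ be the largest $i$ with $I_{i1}=1$, so that $X_1=A_0^{(L)}$. By (6), $\Pr(L=\ell)=(s-1)/s^{\ell+1}$ for $\ell<p$, and $\Pr(L=p)=s^{-p}$. Therefore the right side of (8) is $G_D^{\rm UB}$. Likewise, the expression in braces in (5) is $\mathbb EX_1^2=B+2C$, so the right side of (5) is $B+2C-A_1^2=\sigma^2$. $\square$

**Proof of Corollary 1.** The proof of Proposition 1 applies with $N=s_k^is_h^j$, giving (3) and $\operatorname{Var}(X_k)=\sigma_k^2$. The distance $d_{\alpha\beta}$ now has mean $M=\sum_k\mu_k$, and expanding its variance as in (7) gives the identity. The lower bound and its equality condition follow from

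$$
G_D-\frac{n^3M^2}{n-1}=\sum_{a\ne b}\Bigl(d_{ab}-\frac{nM}{n-1}\Bigr)^2.
$$

The upper bound follows from $\operatorname{Cov}(X_k,X_h)\le\sigma_k\sigma_h$. $\square$
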